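# The Sample Complexity of Multistage Optimization with Independent Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many sample trajectories are needed to learn a near-optimal policy for a multistage problem. The cost function is known and may depend on the entire history. The random inputs are independent across stages, with arbitrary unknown distributions. We show that the minimax rates are those of a problem with a single decision. With bounded costs and $K$ possible decision sequences, the excess cost from $N$ trajectories is $\Theta(\min\{1,\sqrt{\log K/N}\})$, and empirical dynamic programming attains it. With convex $L$-Lipschitz costs and an optimal policy of norm at most $B$, it is $\Theta(LB/\sqrt N)$, for every horizon and every dimension. In the convex case, empirical dynamic programming can need a number of trajectories exponential in the horizon, whatever ridge penalty it uses, and we give two methods that attain the optimal rate. Finally, we apply the results to online selection, adaptive probing, and Markov decision processes.

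## 1 Introduction

A decision maker who runs a reservoir, accepts bookings, or inspects candidates acts many times and observes new information between actions. The distribution of this information is seldom known, so the policy must be learned from past trajectories.

For a single decision, learning theory says how much data is needed. Choosing among $K$ alternatives to accuracy $\epsilon$ takes order $\epsilon^{-2}\log K$ samples. Minimizing a convex Lipschitz function over a Euclidean ball takes order $\epsilon^{-2}$ samples in any dimension.

These results do not apply directly to policies. A policy assigns a decision to every history, and when the inputs are continuous, the histories that it meets never appear in the data. Even when the stages are independent, the general bounds grow with the horizon, the dimension, the support of the inputs, or the complexity of a policy class. To our knowledge, it has remained open, outside special problems, whether learning an adaptive policy takes more data than learning a fixed sequence of decisions. We show that, in the worst case over each of the two classes above, it does not.

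### 1.1 Multistage Optimization with Independent Inputs

A problem with $T$ stages has three components.

- The decision $x_t$ is made after the inputs $\xi_{<t}=(\xi_1,\dots,\xi_{t-1})$ have been observed.
- The input $\xi_t$ is then revealed. Its law $D_t$ is unknown.
- The total cost is a known function $F(x,\xi)$ of all decisions and inputs.

A policy $\pi$ maps $\xi$ to a feasible decision sequence whose $t$th component $\pi_t$ depends only on $\xi_{<t}$. We write
$$J(\pi)=\mathbb E\,F(\pi(\xi),\xi),\qquad J^*=\inf_\pi J(\pi),$$
where the infimum is over all policies. All spaces are standard Borel, and all problem data are measurable. The following assumption holds throughout.

**Assumption 1 (Independence).** The inputs have law $D=D_1\otimes\cdots\otimes D_T$. The training trajectories $z^j=(z^j_1,\dots,z^j_T)$, $j=1,\dots,N$, are independent draws from $D$, independent of $\xi$, and $N\ge2$.

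Since $F$ may depend on the whole history, this covers any known dynamics driven by observed independent noise.

### 1.2 Related Work

Shapiro and Nemirovski (2005) and Shapiro (2006) analyzed multistage sample average approximation through uniform convergence at each stage. Their sample sizes grow with the dimension and the horizon. For independent stages, one sample per stage can be shared by all nodes of the scenario tree (Shapiro, 2011), and we use this construction. Leclère (2026) and Barros and Guigues (2026) bound the number of iterations needed to solve multistage convex programs, which is a separate question.

Other methods use a simulator that can be restarted from any history (Kearns et al., 2002; Lan and Zhou, 2021; Şen et al., 2026). Closest to our work, Zhang and Jaillet (2025) and Cetin et al. (2025) run stochastic gradient methods in the space of policies and evaluate the iterates recursively. Their simulation budgets are exponential in the number of iterations. Definition 3 below is their iteration with a different way of supplying the samples.

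In learning theory, Ng and Jordan (2000) reuse sampled noise within a policy class of bounded complexity. Guo et al. (2021) optimize against the product of the empirical marginals. They obtain sample sizes nearly linear in $T$ for finitely supported inputs and for strongly monotone problems. Bounds free of $T$ are known for selecting one of $T$ independent values (Jin et al., 2024) and for base-stock policies (Xie et al., 2024).

We borrow several tools. Errors are accumulated backward in time by Jin et al. (2024) and Li et al. (2024), and variances are summed along a trajectory by Azar et al. (2013). Bounding a policy by a pathwise maximum is familiar from Rogers (2002) and Haugh and Kogan (2004). Our convex analysis uses algorithmic stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010) and the nonanticipativity multipliers of Rockafellar and Wets (1976).

### 1.3 Contributions and Structure

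1. In Section 2, we describe three ways to build a policy by recombining trajectories.
2. In Section 3, we prove that empirical dynamic programming needs $O(\epsilon^{-2}\log(K/\delta))$ trajectories. Here $K$ counts decision sequences, and the number of policies may be infinite. For optimal stopping with path-dependent costs, we also remove the logarithm of the horizon.
3. In Section 4, we prove that $O(L^2B^2/\epsilon^2)$ trajectories suffice for convex problems. We also show that empirical dynamic programming with a ridge penalty can fail with $\lfloor 2^{T-2}/T\rfloor$ trajectories.
4. In Section 5, we give matching lower bounds, and in Section 6 we give applications.

Our results concern the amount of data. We do not claim that the methods run in polynomial time.

## 2 Approach

For an index vector $I=(i_1,\dots,i_T)\in[N]^T$, let $z^I=(z_1^{i_1},\dots,z_T^{i_T})$. Each of these $N^T$ recombined paths has law $D$. Each of our methods uses recombined inputs as possible futures of the observed history.

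**Definition 1 (Empirical dynamic programming).** For a complete history $h=(x,\xi)$, let $\hat V(h)=F(x,\xi)$. For a history $h$ of $t-1$ stages, let
$$\hat V(h)=\min_{x_t}\frac1N\sum_{j=1}^N\hat V(h,x_t,z_t^j).$$
The policy $\hat\pi$ plays a minimizer at the history it observes, with a fixed rule for ties. We write $\hat v$ for the value at the empty history. The *ridge version* adds $\frac\lambda2\|x\|^2$ to $F$.

The other two methods are for convex problems, in which $x_t$ must lie in a convex set $X_t(\xi_{<t})$. Write the data as an array $Z$ with one row per trajectory and one column per stage. For $\lambda>0$, let $x^Z$ be the unique solution of
$$\min_x\ \frac1{N^T}\sum_{I}\Big[F(x(I),z^I)+\frac\lambda2\|x(I)\|^2\Big],\tag{1}$$
where $x_t(I)$ must depend only on $I_{<t}$ and lie in $X_t(z^I_{<t})$.

**Definition 2 (Overwriting).** At stage $t$, form $Z^{(t)}$ by replacing the first $t-1$ entries of the first row of $Z$ with the observed inputs $\xi_{<t}$. The policy $\pi^{\rm ow}$ plays $x_t^{Z^{(t)}}(1,\dots,1)$.

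**Definition 3 (Splicing).** Let $g(x,\xi)=(g_1,\dots,g_T)$ be a measurable subgradient of $F$ in $x$. Let $\pi_t^1(\xi_{<t})$ be the projection of $0$ onto $X_t(\xi_{<t})$, and define
$$\pi^{j+1}_t(\xi_{<t})=\operatorname{Proj}_{X_t(\xi_{<t})}\Big[\pi_t^j(\xi_{<t})-\eta\, g_t\big(\pi^j(\zeta),\zeta\big)\Big],\qquad \zeta=(\xi_{<t},z^j_{\ge t}).$$
The policy is $\pi^{\rm sp}=\frac1N\sum_{j=1}^N\pi^j$.

Overwriting solves (1) again from the first stage, ignoring the decisions that were actually played. Dynamic programming instead continues from those decisions. Section 4 shows that this difference matters.

### 2.1 Notation

Norms are Euclidean, and logarithms are natural unless a base is shown. The cost $J$ of a learned policy is random, since it depends on the data.

| Symbol | Meaning |
|---|---|
| $\xi_t$, $z_t^j$ | Test input and $j$th training input at stage $t$ |
| $z^I$ | Recombined training path |
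| $J(\pi)$, $J^*$ | Expected cost of $\pi$ and optimal expected cost |
| $\hat V$, $\hat v$ | Empirical value function and its initial value |
| $K$ | Number of decision sequences |
| $L$, $B$ | Lipschitz constant and norm bound |

## 3 Finitely Many Decision Sequences

### 3.1 General Problems

Here we also let the decisions determine the order in which the inputs are observed.

**Assumption 2 (Finite decisions).** The decision sequences are the root-to-leaf paths of a finite tree with $K$ leaves. Moving to a node $v$ reveals the input $\xi_{i(v)}$, and the labels $i(v)$ are distinct along every path. At each nonterminal history, a known nonempty set of children is available. The cost is a function of the complete history with values in $[0,1]$.

The model of Section 1.1 has $i(v)=t$ at depth $t$. In general, Definition 1 evaluates a child $v$ with the samples $z^j_{i(v)}$. A decision that reveals nothing can be given a constant input.

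**Theorem 1.** *Suppose Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and set $\Lambda=\log(2K/\delta)$. With probability at least $1-\delta$,*
$$J(\hat\pi)-J^*\le 21\sqrt{\frac{J^*\Lambda}{N}}+\frac{104\,\Lambda}{N}.$$

This has the form of the classical bound for a class of $K$ hypotheses, including the fast rate when $J^*=0$. It needs no continuity or monotonicity of the cost.

The proof relies on two lemmas, both of which use the averaging over permutations of Hoeffding (1963).

**Lemma 1.** *We have $\mathbb E\hat v\le J^*$. For $a\in(0,1]$, with probability at least $1-\delta$,*
$$\hat v\le(1+a)J^*+\frac{\log(1/\delta)}{aN}.$$

*Proof.* Let $C(\xi)\in[0,1]$ be the cost of an optimal policy, which exists by backward induction. Since $\hat v$ is the optimal value under the product of the empirical laws,
$$\hat v\le\bar C:=N^{-T}\sum_IC(z^I).$$
The first claim follows from $\mathbb E\bar C=J^*$.

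If we apply a fixed permutation to each column of $Z$, the rows remain independent with law $D$. Moreover, $\bar C$ is the average, over all such permutations, of the mean of $C$ over the rows. Jensen's inequality gives
$$\mathbb E e^{aN\bar C}\le(\mathbb E e^{aC})^N\le e^{N(a+a^2)J^*}.$$
Markov's inequality gives the second claim. ∎

The next lemma uses a slightly concave function to pay for the sampling error of one stage with the variance of that stage.

**Lemma 2.** *Let $a\in(0,1/2]$, $\psi(y)=y-ay^2$, and $\theta=a\lfloor N/2\rfloor/4$. Let $Y,Y^1,\dots,Y^N$ be i.i.d. in $[0,1]$, and let $\hat\mu$ be the mean of $Y^1,\dots,Y^N$. Then*
$$\mathbb E\exp\big(\theta\,[\mathbb E\psi(Y)-\psi(\hat\mu)]\big)\le1.$$

*Proof.* Let $Y$ have mean $\mu$ and variance $\sigma^2\le1/4$. The term in brackets equals $\varphi(\hat\mu-\mu)$, where
$$\varphi(u)=-(1-2a\mu)u+au^2-a\sigma^2.$$
Put $m=\lfloor N/2\rfloor$ and $U=(Y^1+Y^2)/2-\mu$. The variable $\hat\mu-\mu$ is the average, over orderings of the sample, of a mean of $m$ independent copies of $U$. Since $\varphi$ and the exponential are convex,
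$$\mathbb E e^{\theta\varphi(\hat\mu-\mu)}\le\big(\mathbb E e^{a\varphi(U)/4}\big)^m.$$
We have $\mathbb EU=0$ and $\mathbb EU^2=\sigma^2/2$, so $\mathbb E\varphi(U)=-a\sigma^2/2$. Also $|\varphi(U)|\le\frac32|U|+\frac\sigma4$, which gives $\mathbb E\varphi(U)^2\le2\sigma^2$ and $a\varphi(U)/4\le1$. Using $e^y\le1+y+y^2$ for $y\le1$,
$$\mathbb E e^{a\varphi(U)/4}\le1-\frac{a^2\sigma^2}{8}+\frac{a^2\sigma^2}{8}=1.\qquad∎$$

*Proof (Theorem 1).* Fix $a\in(0,1/2]$. For a root-to-leaf path $x=(v_1,\dots,v_m)$ and an input vector $\xi$, let $h_t$ be the history after $t$ steps along $x$. Define
$$f_t=\hat V(h_{t-1},v_t,\cdot),\qquad \hat\mu_t=\frac1N\sum_jf_t(z^j_{i(v_t)}),\qquad R_t=\int\psi(f_t)\,dD_{i(v_t)}-\psi(\hat\mu_t),$$
and let $R(x,\xi)=\sum_tR_t$.

First we fix $(x,\xi)$ and average over the data. Let $\mathcal G_t$ be generated by all columns of $Z$ except $i(v_1),\dots,i(v_t)$. The function $f_t$ uses only columns that label strict descendants of $v_t$. Hence $f_t$ and $R_{t+1},\dots,R_m$ are $\mathcal G_t$-measurable, while column $i(v_t)$ is independent of $\mathcal G_t$. Lemma 2 gives $\mathbb E[e^{\theta R_t}\mid\mathcal G_t]\le1$. Conditioning on $\mathcal G_1,\mathcal G_2,\dots$ in turn, we obtain $\mathbb E e^{\theta R(x,\xi)}\le1$.

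By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ over the data,
$$\mathbb E_\xi\sum_x e^{\theta R(x,\xi)}\le\frac{2K}{\delta}.$$
On this event, Jensen's inequality and $\theta\ge aN/12$ give
$$\mathbb E_\xi\max_xR(x,\xi)\le\frac{12\Lambda}{aN}.\tag{2}$$

Next we fix the data and follow $\hat\pi$. Each step reveals an input that has not yet been observed. The conditional mean of $\psi(\hat V(h_t))$ given $h_{t-1}$ is therefore $\int\psi(f_t)\,dD_{i(v_t)}$. Since $\hat\pi$ plays a minimizer, $\hat V(h_{t-1})=\hat\mu_t$. Telescoping gives
$$\mathbb E_\xi\,\psi\big(F(\hat\pi(\xi),\xi)\big)-\psi(\hat v)=\mathbb E_\xi R(\hat\pi(\xi),\xi).$$
On $[0,1]$ we have $(1-a)y\le\psi(y)\le y$. Combining this with (2) and Lemma 1, with probability at least $1-\delta$,
$$(1-a)J(\hat\pi)\le(1+a)J^*+\frac{13\Lambda}{aN},$$
and so $J(\hat\pi)-J^*\le4aJ^*+26\Lambda/(aN)$. We take $a=\sqrt{13\Lambda/(2NJ^*)}$ if $J^*\ge26\Lambda/N$, and $a=1/2$ otherwise. ∎

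### 3.2 Optimal Stopping

Suppose we stop at a time $\tau\in\{1,\dots,T\}$ and pay $c_\tau(\xi_1,\dots,\xi_\tau)\in[0,1]$. Theorem 1 applies with $K=T$. Here a maximal inequality can replace the sum over decision sequences.

**Theorem 2.** *Under Assumption 1, for arbitrary path-dependent stopping costs in $[0,1]$,*
$$\mathbb E J(\hat\pi)-J^*\le\frac{2}{\sqrt{N-1}}.$$

Jin et al. (2024) proved a bound free of $T$ when the payoff is the current input alone.

*Proof.* Let $Y_t$ be the empirical value after $t$ inputs have been seen without stopping. Let $f_t$ be this value as a function of its last input. Write $\mu_t$ and $\sigma_t^2$ for the mean and variance of $f_t$ under $D_t$, and $\hat\mu_t$ for its empirical mean. Then $Y_0=\hat v=\hat\mu_1$, $Y_T=c_T$, and $Y_t=\min\{c_t,\hat\mu_{t+1}\}$ for $0<t<T$.

Put $W=\mathbb E\sum_t\sigma_t^2$. The function $f_t$ uses only columns after $t$, and $0\le Y_{t-1}\le\hat\mu_t$. Therefore
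$$W=\mathbb E\sum_t(Y_t^2-\mu_t^2)\le1+\mathbb E\sum_t(\hat\mu_t^2-\mu_t^2)=1+\frac WN.$$
The sums $S_t=\sum_{s\ge t}(\mu_s-\hat\mu_s)$ form a mean-zero martingale as $t$ decreases, with $\mathbb ES_1^2=W/N\le1/(N-1)$.

Up to the stopping time $\tau$ of $\hat\pi$ we have $Y_{t-1}=\hat\mu_t$. Telescoping gives $J(\hat\pi)-\hat v=\mathbb E_\xi[S_1-S_{\tau+1}]$. By Lemma 1 and Doob's inequality,
$$\mathbb EJ(\hat\pi)-J^*\le\mathbb E\max_t|S_t|\le\frac2{\sqrt{N-1}}.\qquad∎$$

## 4 Convex Costs

We now return to a fixed order of the inputs.

**Assumption 3 (Convexity).** Each $X_t(\xi_{<t})\subset\mathbb R^{d_t}$ is nonempty, closed, and convex. For every $\xi$, the function $F(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^{d_1+\dots+d_T}$, and $\mathbb E|F(0,\xi)|<\infty$. Some optimal policy $\pi^*$ satisfies $\mathbb E\|\pi^*(\xi)\|^2\le B^2$.

Both $L$ and $B$ refer to the whole decision sequence, as they would if all decisions were made at once. Section 6.3 treats constraints that link consecutive decisions.

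### 4.1 Overwriting

**Theorem 3.** *Under Assumptions 1 and 3,*
$$\mathbb EJ(\pi^{\rm ow})-J^*\le\frac{\lambda B^2}{2}+\frac{\sqrt2\,L^2}{\lambda(N-1)}.$$
*With $\lambda=2L/(B\sqrt{N-1})$, the right side is at most $2LB/\sqrt{N-1}$.*

Since $Z^{(1)}=Z$, the theorem also certifies the first-stage decision of the regularized sample average problem (1).

Deleting one trajectory removes a fraction $1-(1-1/N)^T$ of the recombined paths, which is nearly all of them when $T\gg N$. The next lemma shows that the solution barely moves on the paths that remain.

**Lemma 3.** *Fix an array $Z$. For $M\in[N]^T$, let $x^{Z\setminus M}$ solve (1) after entry $M_t$ is deleted from each column $t$. Let $M$ be uniform on $[N]^T$, and given $M$, let $I$ be uniform on $A_M=\{I:i_t\ne M_t\text{ for all }t\}$. Then*
$$\mathbb E\|x^Z(I)-x^{Z\setminus M}(I)\|^2\le\frac{L^2}{\lambda^2(N-1)^2}.$$

*Proof.* Write $x=x^Z$ and $y=x^{Z\setminus M}$. The feasible set of (1) is a product over the nodes $I_{<t}$. By optimality, there are subgradients $g(I)\in\partial F(x(I),z^I)$ such that, at every node,
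$$\langle\bar g_t+\lambda x_t,\ u-x_t\rangle\ge0\quad\text{for all }u\in X_t(z^I_{<t}),\tag{3}$$
where $\bar g_t$ is the average of $g_t$ over $I_{\ge t}$. Put $w_t=g_t-\bar g_t$. The average of $\|w\|^2$ over $[N]^T$ is at most $L^2$.

Let $\mathbb E_M$ denote the average over $A_M$, and let $\Phi_M$ be the objective after the deletion. Convexity and (3) give
$$\Phi_M(y)-\Phi_M(x)\ge\mathbb E_M\langle w,y-x\rangle+\tfrac\lambda2\mathbb E_M\|y-x\|^2.$$
The restriction of $x$ to $A_M$ is feasible and $y$ is optimal, so
$$\Phi_M(x)-\Phi_M(y)\ge\tfrac\lambda2\mathbb E_M\|y-x\|^2.$$
Adding these yields $\lambda\mathbb E_M\|y-x\|^2\le\mathbb E_M\langle w,x-y\rangle$.

Since $x_t-y_t$ depends only on $I_{<t}$, we may replace $w_t$ by its average $w_t^M$ over the undeleted continuations $I_{\ge t}$. The Cauchy–Schwarz inequality then gives
$$\lambda^2\,\mathbb E_M\|y-x\|^2\le\sum_t\mathbb E_M\|w_t^M\|^2.\tag{4}$$

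When $M$ is random, $I_{<t}$ and $M_{\ge t}$ are uniform and independent. For fixed $I_{<t}$, the map $M_{\ge t}\mapsto w_t^M$ is obtained from $w_t$ by applying the matrix
$$P=(\mathbf 1\mathbf 1^\top-\mathrm{Id})/(N-1)$$
in each of the coordinates $t,\dots,T$. This matrix has eigenvalue $1$ on constants and $-1/(N-1)$ on their orthogonal complement. Every tensor power of $P$ therefore has norm at most $1/(N-1)$ on functions with mean zero, and $w_t$ is such a function. The expectation of the right side of (4) is thus at most $L^2/(N-1)^2$. ∎

*Proof (Theorem 3).* Let $Z^*$ be the array whose entire first row is replaced by $\xi$. It has the same law as $Z$. Define
$$u_t=x_t^{Z^*}(1,\dots,1),\qquad u_t'=x_t^{Z^*\setminus(2,\dots,2)}(1,\dots,1).$$
Permuting entries within columns preserves the law of $Z^*$ and only relabels the solution of (1). Hence $\mathbb EF(u,\xi)$ is the expected average cost of that solution over all recombined paths. Comparing it with the feasible choice $x(I)=\pi^*(z^I)$ gives
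$$\mathbb EF(u,\xi)\le J^*+\lambda B^2/2.\tag{5}$$
The same symmetry and Lemma 3 give
$$\sum_t\mathbb E\|u_t-u'_t\|^2\le\frac{L^2}{\lambda^2(N-1)^2}.\tag{6}$$

It remains to compare $u$ with the decisions that are played. Let $\mathcal H_{r,t}$ be generated by all entries of $Z^*$ except those in row $r$ and columns $t,\dots,T$. Given $\mathcal H_{1,t}$, the arrays $Z^*$ and $Z^{(t)}$ are independent and identically distributed. So
$$\mathbb E\|\pi^{\rm ow}_t-u_t\|^2=2\,\mathbb E\operatorname{Var}(u_t\mid\mathcal H_{1,t}),$$
where Var sums the variances of the coordinates.

Exchanging rows 1 and 2 in columns $t,\dots,T$ does not change $u_t$, so we may replace $\mathcal H_{1,t}$ by $\mathcal H_{2,t}$. The variable $u'_t$ does not use row 2 and is therefore $\mathcal H_{2,t}$-measurable. It follows that
$$\mathbb E\|\pi^{\rm ow}_t-u_t\|^2\le2\,\mathbb E\|u_t-u_t'\|^2.$$
Every stage is now compared with the same deletion. We sum over $t$, apply (6), and use the Lipschitz property to obtain
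$$\mathbb EF(\pi^{\rm ow}(\xi),\xi)-\mathbb EF(u,\xi)\le\frac{\sqrt2\,L^2}{\lambda(N-1)}.$$
Together with (5), this completes the proof. ∎

### 4.2 Splicing

Splicing gives a second route to the same rate.

**Theorem 4.** *Under Assumptions 1 and 3, with $\eta=B/(L\sqrt N)$,*
$$\mathbb EJ(\pi^{\rm sp})-J^*\le LB/\sqrt N.$$

Evaluating $\pi^{j+1}$ along a path requires $\pi^j$ along at most $T+1$ paths. For fixed $LB/\epsilon$, the number of subgradient evaluations and projections is therefore polynomial in $T$.

*Proof.* Condition on $z^1,\dots,z^{j-1}$, which fixes $\pi^j$. For each $t$, the spliced path $\zeta$ has law $D$, and $\pi^j_t-\pi_t^*$ takes the same value at $\zeta$ and at $\xi$. Let $\Delta_j=\mathbb E\|\pi^j(\xi)-\pi^*(\xi)\|^2$ and $G=g(\pi^j(\xi),\xi)$. Projections are nonexpansive, so expanding the square at each stage and summing gives
$$\begin{aligned}\Delta_{j+1}&\le\Delta_j-2\eta\,\mathbb E\langle G,\pi^j(\xi)-\pi^*(\xi)\rangle+\eta^2\,\mathbb E\|G\|^2\\&\le\Delta_j-2\eta\,(\mathbb EJ(\pi^j)-J^*)+\eta^2L^2.\end{aligned}$$
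Also $\Delta_1\le B^2$. Summing over $j$ and using the convexity of $J$ bounds the excess cost by $B^2/(2\eta N)+\eta L^2/2$. ∎

### 4.3 Failure of Empirical Dynamic Programming

For a single decision, empirical minimization can fail in high dimension, and a ridge penalty repairs it (Shalev-Shwartz et al., 2010). With many stages, the penalty is not enough.

**Theorem 5.** *Let $T\ge6$ and $2\le N\le2^{T-2}/T$. There is a problem satisfying Assumptions 1 and 3, with $L=3\sqrt T$ and $B=1$, on which the ridge version of Definition 1 has*
$$\mathbb EJ(\hat\pi)-J^*\ge1/32$$
*for every $\lambda>0$, even if $\lambda$ is chosen from the data.*

On the same problem, splicing has excess cost at most $3\sqrt{T/N}$. We use the random masks of Shalev-Shwartz et al. (2010) and, as they do, a dimension exponential in the sample size. The first decision has a tiny component in directions that the data never penalize. Each later decision enlarges this component to avoid an immediate cost.

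*Proof.* Let $d=2^{(N+1)T+6}$, and let each $\xi_t$ be uniform on $\{0,1\}^d$. Each $x_t$ lies in the unit ball of $\mathbb R^d$, and the first decision has an extra coordinate $u\in[0,1]$. Set
$$c=\frac1{2N\sqrt d},\qquad r_1=\frac c2,\qquad r_{t+1}=\frac{\sqrt{r_t}}2.$$
Write $\odot$ for the coordinatewise product and $\beta$ for the coordinatewise maximum of $\xi_1,\dots,\xi_T$. The cost is
$$F=(1-u)+\|\beta\odot x_1\|-c\langle\mathbf 1,x_1\rangle+\sum_{t<T}\|\xi_t\odot(x_t-\sqrt{r_t}\,x_{t+1})\|+\|\xi_T\odot x_T\|.$$
It is convex, and its subgradients have squared norm at most $1+(5/2)^2+4(T-1)\le9T$.

By Jensen's inequality, $\mathbb E\|\beta\odot x_1\|\ge\|x_1\|/2\ge c\langle\mathbf 1,x_1\rangle$. Every policy therefore satisfies
$$J\ge(1-u)+\mathbb E_\xi\|\xi_T\odot x_T\|.\tag{7}$$
Hence $u=1$, $x=0$ is optimal, $J^*=0$, and we may take $B=1$.

The ridge policy chooses $u=\min\{1,1/\lambda\}$. If $\lambda>2$, then (7) gives $J(\hat\pi)\ge1/2$. Suppose from now on that $\lambda\le2$.

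Let $U_1$ be the set of coordinates that vanish in all $NT$ training masks, and let $U_{t+1}=\{i\in U_t:\xi_{t,i}=1\}$. Then $|U_t|$ is binomial with mean $2^{T+7-t}$. By Chebyshev's inequality, with probability at least $1-18/64>1/2$, each of $|U_1|,\dots,|U_{T+1}|$ differs from its mean by at most a third of that mean. Call this event $E$. On $E$, all these sets are nonempty and $|U_{t+1}|\ge|U_t|/4$.

We now compute the decisions on $E$. Under the product of the empirical laws, each coordinate outside $U_1$ has $\beta_i=1$ with probability at least $1/N$. By Jensen's inequality, the empirical mean of $\|\beta\odot x_1\|$ is at least $\|\mathbf 1_{U_1^c}\odot x_1\|/N$. Apart from the terms in $u$, the first-stage objective is thus at least
$$-c\langle\mathbf 1_{U_1},x_1\rangle+\tfrac\lambda2\|x_1\|^2.$$
Equality holds when $x_1$ is supported on $U_1$ and all later decisions are zero. So $x_1$ is a positive multiple of $\mathbf 1_{U_1}$, with norm $\min\{c\sqrt{|U_1|}/\lambda,1\}\ge r_1$.

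Suppose that $x_t$ is a positive multiple of $\mathbf 1_{U_t}$ with $\|x_t\|\ge r_t$. Then $q=\xi_t\odot x_t$ is a positive multiple of $\mathbf 1_{U_{t+1}}$, and $\|q\|\ge r_t/2$. If $t<T$, the objective for the next decision $y$ is, up to a constant, at least
$$\big(\|q\|-\sqrt{r_t}\,\|y\|\big)_++\tfrac\lambda2\|y\|^2.$$
Over the unit ball, this bound is minimized by the positive multiple of $q$ with norm
$$\min\big\{\|q\|/\sqrt{r_t},\ \sqrt{r_t}/\lambda,\ 1\big\}\ge r_{t+1}.$$
This $y$ attains the bound, because it is supported on $U_1$ and so has empirical future cost zero. By strong convexity, it is the decision $x_{t+1}$.

By induction, $\|\xi_T\odot x_T\|\ge r_T/2$ on $E$. Finally, $4r_{t+1}=\sqrt{4r_t}$, and
$$\log_2\frac1{4r_1}=\log_2N+\frac{(N+1)T}2+3\le2NT\le2^{T-1}.$$
Thus $r_T\ge1/8$. For both ranges of $\lambda$, (7) gives $J(\hat\pi)\ge\mathbb P(E\mid Z)/16$. Taking expectations completes the proof. ∎

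## 5 Lower Bounds

The rates above cannot be improved, because every multistage class contains single-decision problems. We include the standard testing argument for completeness.

**Theorem 6.** *Fix $T$ and $N$. In each case below there is a cost function such that every learning method, possibly randomized, has at least the stated expected excess cost for some product law $D$.*

1. *For any tree of depth $T$ with a fixed order of inputs and $K\ge2$ leaves, under Assumption 2:* $\ \frac1{10}\min\{1,\sqrt{\lfloor\log_2K\rfloor/N}\}$.
2. *For any $L,B>0$, under Assumption 3:* $\ LB/(5\sqrt N)$.

*Proof.* Let $\xi_1,\dots,\xi_{T-1}$ be constant. For $s\in\{\pm1\}^r$, let $\xi_T=(i,Y)$, where $i$ is uniform on $[r]$ and $Y\in\{\pm1\}$ has conditional mean $\gamma s_i$. Take $\gamma=\min\{1,\sqrt{r/N}\}/\sqrt6$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is
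$$\frac Nr\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}r\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Draw $s$ uniformly.

For the first claim, take $r=\lfloor\log_2K\rfloor$, a surjection $b$ from the leaves to $\{\pm1\}^r$, and $F=(1-b_i(x)Y)/2$. The excess cost of a leaf $x$ is $\gamma$ times the fraction of coordinates where $b(x)$ and $s$ differ. Each coordinate is wrong with probability at least $1/4$, which gives the bound $\gamma/4$.

For the second claim, take $r=1$, $x_1\in[-B,B]$, all other decisions zero, and $F=-Lx_1Y$. The excess cost is $L\gamma(B-sx_1)$, whose expectation is at least $L\gamma B/2$. ∎

Assumption 1 cannot simply be dropped. With arbitrary dependence, guessing a bit $\xi_2$ after seeing $\xi_1$ is unrestricted binary classification. This problem has $K=2$ and admits no distribution-free rate (Devroye et al., 1996, Chapter 7).

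## 6 Examples

### 6.1 Online Selection and Adaptive Probing

Suppose that $T$ independent items arrive and we may accept at most $k$ of them. The items may have arbitrary attributes, and acceptance may be subject to further constraints, such as a knapsack or a matroid. The objective is any function with values in $[0,1]$. Since $K\le(eT/k)^k$, Theorem 1 shows that
$$N=O\big(\epsilon^{-2}[k\log(eT/k)+\log(1/\delta)]\big)$$
trajectories suffice to come within $\epsilon$ of the best online policy. For small $k$, this replaces the nearly linear dependence on $T$ in the general bounds of Guo et al. (2021) by a logarithm, without their assumptions of finite support or monotonicity.

If we instead inspect $k$ items in an adaptively chosen order, then $K\le T^k$, and the same conclusion holds with $k\log T$.

### 6.2 Markov Decision Processes

Consider a Markov decision process with $S$ states, $A\ge2$ actions, horizon $T$, known rewards in $[0,1]$, and stage-dependent transitions. Let $\xi_t$ list a next state for every state–action pair. A generative model supplies $N$ trajectories from $N$ samples per state, action, and stage, and $\hat\pi$ is the usual plug-in policy.

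Here $K=A^T$. We rescale the total reward by $T$, apply Theorem 1, and take a union bound over starting states and stages. For $\epsilon\in(0,T]$, the policy is $\epsilon$-optimal from every state and stage, with probability at least $1-\delta$, for some
$$N=O\!\left(\frac{T^3\log A+T^2\log(S/\delta)}{\epsilon^2}\right).$$
This sharpens the bound $O(T^3\log(SAT/\delta)/\epsilon^2)$ of Li et al. (2024).

### 6.3 Convex Programs with Linking Constraints

Let $x_0$ be given. Suppose that each $x_t$ lies in a set $\mathcal S_t$ within the ball of radius $b$, and that $(x_{t-1},x_t)$ must lie in a nonempty closed convex set $C_t(\xi_{<t})\subset\mathcal S_{t-1}\times\mathcal S_t$. The stage costs $f_t(x_t)$ are convex and $\ell$-Lipschitz, may depend on $\xi_{<t}$, and are integrable.

We assume that recourse is Lipschitz, with known constants $\kappa_t\in[0,\kappa]$. That is, whenever $(y,x)\in C_t$ and $y'\in\mathcal S_{t-1}$, there is an $x'$ with $(y',x')\in C_t$ and
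$$f_t(x')+\kappa_{t+1}\|x'-x\|\le f_t(x)+\kappa_t\|y'-y\|.\tag{8}$$

We relax the problem by choosing a pair $(y_t,x_t)\in C_t$ at each stage and paying
$$\sum_t\big[f_t(x_t)+\kappa_t\|y_t-x_{t-1}\|\big].$$
The relaxation satisfies Assumption 3 with $L=\sqrt{2T}(\ell+\kappa)$ and $B=\sqrt{2T}\,b$, and its optimal value is no larger than the original one.

Given a relaxed policy, set $x_0'=x_0$ and obtain $x_t'$ by applying (8) to $(y_t,x_t)$ and $x'_{t-1}$. This defines a feasible policy. By the triangle inequality, the terms $\kappa_{t+1}\|x_t'-x_t\|$ telescope, so its cost is at most the relaxed cost. Theorem 4 then gives expected excess cost at most $2(\ell+\kappa)bT/\sqrt N$. For fixed $\ell$, $\kappa$, and $b$, the error per stage depends on neither the horizon nor the dimension of the state.

## 7 Conclusion

We determined the minimax sample complexity of multistage optimization with independent stages, both for finitely many decision sequences and for convex Lipschitz costs. In each case it equals the single-decision complexity up to a universal constant. Empirical dynamic programming is optimal in the first case. In the second it can need exponentially many trajectories even with a ridge penalty, while overwriting and splicing are optimal.

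We leave two questions for future work. One is whether the convex rate holds with high probability at the cost of only a factor $\sqrt{\log(1/\delta)}$. The other is which forms of weak dependence between stages preserve rates that are free of the horizon.
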